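# Decay of scattering coefficients and entropy of the translates of a signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waldspurger bounded the energy of the scattering coefficients of order at least $n$ of a one-dimensional signal by the energy that the signal loses under a low-pass filter whose bandwidth is exponential in $n$. We show that this filter can be replaced by any probability density whose entropy is at most a small multiple of $n$. The cost is a factor arbitrarily close to $1$ and an exponentially small error. The number of layers needed to capture a signal is therefore controlled by the metric entropy of the set of its translates, wherever its spectrum lies. The result holds for real signals in any dimension. The wavelets must be integrable, form a dyadic frame with upper bound at most $1$, and have Fourier transforms that vanish at the origin at some power rate. For tight frames of regular wavelets, the linear relation between depth and entropy cannot be improved.

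## I. Introduction

Mallat's scattering transform [1] describes a signal by alternating wavelet convolutions and moduli, and by recording a local average at each stage. It is a standard source of features for images and sounds [2], [3], and a model of convolutional networks on which precise statements can be proved.

The transform has infinitely many layers, of which only a few can be computed. One would thus like to know which property of a signal determines how deep its energy travels.

The quantitative answers known so far rest on frequency decay. In dimension one, Waldspurger [4] bounded the energy beyond layer $n$ by $\|f\|_2^2-\|f\star\chi\|_2^2$, where $\chi$ is a specific low-pass filter of bandwidth proportional to $c^n$, with $c>1$. Her wavelets satisfy $|\hat\psi(\omega)|=O(|\omega|^{1+\epsilon})$ near $0$. Wiatowski, Grohs and Bölcskei [5] gave explicit exponential rates for Sobolev signals and certain band-limited wavelets on the line. Führ and Getter [6] treated suitably localized band-limited wavelets in every dimension, and showed that the decay can be arbitrarily slow on $L^2$, in contrast with time-frequency scattering [7]. Recently, Getter [8] proved that the energy tends to zero for every Parseval filter bank whose low-pass filter has nonzero mean. His rate is polynomial for Sobolev signals, and he showed that no exponential rate holds in that generality.

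For wavelets, these bounds deteriorate when the spectrum of the signal moves to infinity, even if the signal is only a windowed sinusoid. There is evidence that the position of the spectrum is not the relevant quantity. For Shannon wavelets and a squared modulus, Lostanlen, Cohen-Hadria and Bello [9] bounded the depth reached by a periodic signal by the number of octaves between its fundamental frequency and its highest harmonic.

In this article, we replace bandwidth by entropy, for arbitrary real signals of finite energy. We prove that the bound of [4] holds, up to a factor $1+\kappa$ and an exponentially small term, for *all* probability densities $\chi$ whose entropy is at most a small multiple of $n$. For instance, $\chi$ may be uniform on any subset of the unit cube of measure $c^{-n}$, for some $c>1$. A frequency band corresponds to the case where this subset is a small cube. The dimension is arbitrary, and the vanishing condition of [4] is relaxed to $|\hat\psi(\omega)|=O(|\omega|^s)$ for some $s>0$.

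It follows that, if the translates of $f$ by the unit cube can be covered by $N$ balls of radius $\varepsilon\|f\|_2/2$, then $O(\log(2N/\varepsilon))$ layers suffice to reach relative accuracy $\varepsilon$. This yields exponential decay for signals outside any prescribed weighted Fourier space.

The proof starts from the positivity of the modulus, as in [1], [4], [8]. We combine it with Chang's lemma from additive combinatorics [10], which confines the energy of all layers to a small number of octaves, up to a controlled error. The main work is to show that the energy descends through these octaves at a constant speed, whatever the size of the gaps between them.

Section II fixes the notation, Section III states the results, and Section IV proves the main theorem. The lemmas and the other statements are proved in the appendices.

## II. Definition of the scattering transform

We use the convention $\hat f(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$ on $\mathbb R^d$. Let $\phi_0,\psi^1,\dots,\psi^Q\in L^1\cap L^2(\mathbb R^d)$, with $\hat\phi_0(0)=1$ and $\hat\psi^q(0)=0$. The wavelets are
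$$\psi_\lambda(x)=2^{-jd}\psi^q(2^{-j}x),\qquad \lambda=(j,q)\in\Lambda=\{j\in\mathbb Z:j\le0\}\times\{1,\dots,Q\}.$$
They may be real or complex. We write
$$F(\omega)=\frac12\sum_{q=1}^Q\left(|\hat\psi^q(\omega)|^2+|\hat\psi^q(-\omega)|^2\right),\qquad F_*(\omega)=\sum_{j\le0}F(2^j\omega).$$

A path $p$ is a finite sequence of elements of $\Lambda$. Its length is $|p|$, and $(p,\lambda)$ denotes $p$ followed by $\lambda$. For $f\in L^2(\mathbb R^d,\mathbb R)$, let
$$U[\varnothing]f=f,\qquad U[p,\lambda]f=|U[p]f\star\psi_\lambda|,\qquad S_0[p]f=U[p]f\star\phi_0 .$$
The functions $S_0[p]f$ are the scattering coefficients of $f$. The energy that reaches layer $n$ is
$$W_n(f)=\sum_{|p|=n}\|U[p]f\|_2^2 .$$
The setting of [4] is $d=Q=1$.

## III. Main statement

A *kernel* is a nonnegative function $\chi$ on $\mathbb R^d$ with integral $1$. We define its *entropy* as
$$H(\chi)=\int\chi(h)\log\big(2+\chi(h)+|h|\big)\,dh .$$
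The term $|h|$ only penalizes mass located far from the origin. If $\chi$ is uniform on a set $E\subset[0,1]^d$, then $H(\chi)\le\log(1/|E|)+\log(3+\sqrt d)$, whatever the shape of $E$.

Throughout the article, we assume that there exist $c_0>0$ and $s\in(0,1]$ such that
$$c_0\le|\hat\phi_0(\omega)|^2+F_*(\omega)\le1\quad\text{for all }\omega\in\mathbb R^d,\tag{1}$$
$$|\hat\psi^q(\omega)|=O(|\omega|^s)\quad\text{when }\omega\to0,\ \text{for all }q.\tag{2}$$
Unless otherwise stated, constants depend only on $d$ and on the filters. The value of $C$ may change from line to line.

**Theorem III.1.** *Assume (1) and (2), and let $\kappa>0$. There exist $A,C,\gamma>0$, depending also on $\kappa$, such that, for any $f\in L^2(\mathbb R^d,\mathbb R)$, any kernel $\chi$ of finite entropy and any $n\ge1$,*
$$\sum_{|p|\ge n}\|S_0[p]f\|_2^2\le W_n(f)\le(1+\kappa)\left(\|f\|_2^2-\|f\star\chi\|_2^2\right)+Ce^{AH(\chi)-\gamma n}\,W_1(f).$$

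To compare with [4], let $\chi$ be uniform on $[0,c^{-n}]^d$, where $(Ad+2)\log c=\gamma$. Then $1-|\hat\chi(\omega)|^2\le C\min(1,|\omega|/c^n)^2$. Moreover, $W_1(f)=\int|\hat f|^2F_*$ and $F_*(\omega)\le C\min(1,|\omega|)^{2s}$. Hence
$$W_n(f)\le C\int|\hat f(\omega)|^2\min\left(1,|\omega|/c^n\right)^{2s}d\omega .$$
Under the hypotheses of [4] we may take $s=1$, while the multiplier in [4, Theorem III.2] is comparable to $\min(1,|\omega|/c^n)^{1/2}$. This single choice of kernel thus recovers that theorem, up to a multiplicative constant.

The gain comes from adapting the kernel to the signal. Let $N(f,\varepsilon)$ be the least number of closed balls of $L^2$, of radius $\varepsilon\|f\|_2$, that cover the compact set
$$\{f(\cdot-h):h\in[0,1]^d\}.$$

**Corollary III.2** (Proof in Appendix F). *There exists $C>0$ such that the following holds for any $f\in L^2(\mathbb R^d,\mathbb R)$.*

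*(a) For $\varepsilon\in(0,1]$, we have $W_n(f)\le\varepsilon^2\|f\|_2^2$ as soon as $n\ge C\log\big(2N(f,\varepsilon/2)/\varepsilon\big)$.*

*(b) If $M,D\ge1$ and $N(f,\varepsilon)\le(M/\varepsilon)^D$ for all $\varepsilon\in(0,1]$, then, for all $n$,*
$$W_n(f)\le4M^2e^{-n/(CD)}\|f\|_2^2 .$$

*(c) We have*
$$\sum_{n\ge0}W_n(f)^{1/2}\le C\|f\|_2\left(1+\int_0^1\log N(f,\varepsilon)\,d\varepsilon\right).$$

The sum in (c) is the mixed norm that appears in Mallat's deformation stability theorem [1, Theorem 2.12]. For more restricted wavelets, it was known to be finite when $\log^b(e+|\omega|)\hat f\in L^2$ for some $b>1$ [11, Proposition 2.4], [6]. Such signals satisfy $\log N(f,\varepsilon)=O(\varepsilon^{-1/b})$, so (c) contains that criterion.

The next corollary extends the result of [4] on band-limited signals. It covers amplitude-modulated quasi-periodic signals, with no dependence on their basic frequencies.

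**Corollary III.3** (Proof in Appendix F). *Let $K,R,M\ge1$ and $\xi_1,\dots,\xi_K\in\mathbb R^d$. Assume that $f\in L^2(\mathbb R^d,\mathbb R)$ and that $\hat f$ vanishes outside*
$$\Big\{\sum_im_i\xi_i:\ m\in\mathbb Z^K,\ \sum_i|m_i|\le R\Big\}+B(0,M).$$
*Then, for $\varepsilon\in(0,1]$, we have $W_n(f)\le\varepsilon^2\|f\|_2^2$ as soon as $n\ge C\big(\log M+K\log(2R/\varepsilon)\big)$.*

The hypothesis of Corollary III.2(b) implies no frequency decay at all.

**Proposition III.4** (Proof in Appendix G). *Let $\Omega:\mathbb R^d\to[0,\infty)$ be measurable and tend to infinity at infinity. There exists $f\in L^2(\mathbb R^d,\mathbb R)$ such that $\int|\hat f|^2\Omega=\infty$ and $N(f,\varepsilon)\le(C/\varepsilon)^{2d+1}$ for all $\varepsilon\in(0,1]$. In particular, $W_n(f)$ decays exponentially, at a rate independent of $\Omega$.*

Entropy gives an upper bound on the depth, and we do not claim that it characterizes the depth of every signal. The bound is however attained up to a constant factor, even for signals with arbitrarily large spectral gaps.

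**Proposition III.5** (Proof in Appendix G). *Assume in addition that $|\hat\phi_0|^2+F_*=1$, and that each $\psi^q$ is $C^1$, with $|\psi^q(x)|+|\nabla\psi^q(x)|=O((1+|x|)^{-d-1})$. There exists $c_1>0$ with the following property. Let $r\ge K\ge1$ be integers, and let $|\xi_1|\ge4$ and $|\xi_{i+1}|\ge5r|\xi_i|$ for $i<K$. Then some $f\neq0$ satisfies the hypothesis of Corollary III.3 with $M=1$ and $R=Kr$, and*
$$\sum_{|p|\ge n}\|S_0[p]f\|_2^2\ge\frac12\|f\|_2^2\qquad\text{for all }n\le c_1K\log(r+1),$$
*while $\log N(f,1/4)\le CK\log(r+1)$.*

## IV. Proof of Theorem III.1

We fix $f$, write $W_n=W_n(f)$, and introduce the power spectrum of layer $n$:
$$P_n(\omega)=\sum_{|p|=n}\big|\widehat{U[p]f}(\omega)\big|^2,\qquad P_n(B)=\int_BP_n .$$
Each $U[p]f$ is real, so $P_n$ is even and $W_{n+1}=\int F_*P_n$. By (1),
$$\sum_{|p|=n}\|S_0[p]f\|_2^2=\int|\hat\phi_0|^2P_n\le W_n-W_{n+1}.$$
Thus $(W_n)$ is nonincreasing, and the first inequality of the theorem holds.

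As in [4], we next select finitely many scales that cover one octave. Applying (1) at $2^k\omega$ and letting $k\to\infty$ gives $c_0\le\sum_{j\in\mathbb Z}F(2^j\omega)\le1$ for $\omega\ne0$. By continuity and compactness, there exists $j_0\ge1$ such that $G(\omega)=\sum_{|j|\le j_0}F(2^j\omega)$ satisfies
$$G(\omega)\ge c_0/2\qquad\text{when }1\le|\omega|\le2.\tag{3}$$
From (1) and (2), we also have, for all $\omega$,
$$G(\omega)\le\min(1,C|\omega|^{2s}),\qquad\sum_{k\ge j_0}G(2^{-k}\omega)\le2j_0+1.\tag{4}$$
We split the frequency domain into the ball $B_0=\{|\omega|<2^{j_0}\}$ and the octaves $O_k=\{2^k\le|\omega|<2^{k+1}\}$, for $k\ge j_0$.

The first part of the proof confines the energy to a few octaves. It uses two lemmas. The first is an averaged form of the nonexpansiveness of the layers [1]; see also [8, Equation (6)]. The second is a version of Chang's lemma.

**Lemma IV.1** (Proof in Appendix A). *For any even kernel $\mu$, the sequence $\int(1-\hat\mu)P_n$, $n\ge0$, is nonincreasing.*

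**Lemma IV.2** (Proof in Appendix B). *For any kernel $\chi$ and any $\theta\in(0,1)$, the number of $k\ge j_0$ such that $\sup_{O_k}|\hat\chi|>\theta$ is at most $C\theta^{-2}H(\chi)$.*

We fix $\theta\in(0,1/2]$ such that $(1-\theta)^{-2}\le1+\kappa$. Let $k_1<\dots<k_L$ be the integers counted in Lemma IV.2, with possibly $L=0$. We set
$$B_l=O_{k_l}\quad(1\le l\le L),\qquad Z=\mathbb R^d\setminus(B_0\cup\dots\cup B_L).$$
On $Z$, we have $|\hat\chi|\le\theta$. Lemma IV.1, applied to $\mu=\chi\star\chi(-\cdot)$, therefore gives
$$P_n(Z)\le\Delta:=\frac{\|f\|_2^2-\|f\star\chi\|_2^2}{1-\theta^2}\qquad\text{for all }n.\tag{5}$$

The second part shows that energy cannot remain in a given $B_l$. Let
$$T_k(n)=\int\left(1-e^{-\pi|2^{-k}\omega|^2}\right)P_n(\omega)\,d\omega$$
be the smoothed energy above frequency $2^k$. By Lemma IV.1, it is nonincreasing in $n$.

**Lemma IV.3** (Proof in Appendix C). *For any $n\ge1$, $P_n(B_0)\le C(W_n-W_{n+1})$.*

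**Lemma IV.4** (Proof in Appendix D). *For any $\tau>0$, there exist an integer $m\ge1$ and $C_\tau>0$, independent of $f$, such that, for all $n\ge0$ and $k\ge j_0$,*
$$P_n(O_k)\le C_\tau\big(T_k(n)-T_k(n+m)\big)+\tau\int G(2^{-k}\omega)P_n(\omega)\,d\omega .$$

The third part sums these inequalities. The weight given to $B_l$ will depend on its rank $l$, and not on its frequency $2^{k_l}$. Let
$$v_0=1,\qquad v_l(\omega)=1-e^{-\pi|2^{-k_l}\omega|^2}\quad(1\le l\le L),\qquad v_{L+1}=0,$$
and $t_l(n)=\int v_lP_n$. Then $v_0\ge v_1\ge\dots\ge v_{L+1}$ and $t_0(n)=W_n$, and each $t_l$ is nonincreasing in $n$. For a parameter $x\in\mathbb R$, we define
$$a_l=2^{s\min(l+x,0)},\qquad\alpha=\sum_{l=0}^La_l(v_l-v_{l+1}),\qquad\beta=\sum_{l=1}^La_l\,G(2^{-k_l}\cdot).$$

**Lemma IV.5** (Proof in Appendix E). *There exists $C_1\ge1$, independent of $x$, $L$ and the $k_l$, such that $\alpha\le1$ and $\beta\le C_1$ on $\mathbb R^d$, and $\max(\alpha,\beta)\le C_1a_i$ on $B_i$, for $0\le i\le L$.*

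We take $\tau=\theta/(2C_1^2)$. Let $m$ be given by Lemma IV.4, and let $C_2$ be the larger of the constants in Lemmas IV.3 and IV.4. For $n\ge1$, we set
$$X=\sum_{l=0}^La_lP_n(B_l),\qquad V=\sum_{l=0}^La_l\big(t_l(n)-t_l(n+m)\big).$$
The last three lemmas and (5) yield
$$X\le C_2V+\tau\int\beta P_n\le C_2V+\tau C_1(X+\Delta).$$
Since $\tau C_1\le1/2$, we get $X\le2C_2V+2\tau C_1\Delta$. Using Lemma IV.5 and (5) again,
$$\int\alpha P_n\le C_1X+\Delta\le2C_1C_2V+(1+\theta)\Delta.\tag{6}$$

We now let $x$ increase with the depth. Let $\Theta(y)=\int_{-\infty}^y2^{s\min(t,0)}dt$. This function is positive, increasing and convex, and $\Theta'(l+x)=a_l$. We define
$$\begin{aligned}Y(x,n)&=\sum_{l=0}^L\Theta(l+x)\big(t_l(n)-t_{l+1}(n)\big)\\&=\Theta(x)t_0(n)+\sum_{l=1}^L\big(\Theta(l+x)-\Theta(l-1+x)\big)t_l(n).\end{aligned}$$
For all $y$, we have $\Theta(y)\ge\Theta(y)-\Theta(y-1)\ge\Theta'(y-1)\ge\Theta'(y)/2$. In the second expression, the coefficient of $t_l(n)$ is thus at least $a_l/2$, so
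$$Y(x,n+m)\le Y(x,n)-V/2 .$$
From the first expression and convexity, for any $\delta>0$,
$$Y(x,n)\le Y(x-\delta,n)+\delta\int\alpha P_n .$$
We choose $\delta=1/(4C_1C_2)$ and combine these two inequalities with (6). The terms in $V$ cancel, and we obtain, for all $x\in\mathbb R$ and $n\ge1$,
$$Y(x,n+m)\le Y(x-\delta,n)+\delta(1+\theta)\Delta.\tag{7}$$

Let $\nu\ge1$ be an integer. Applying (7) $\nu$ times,
$$Y\big((1-\theta)\delta\nu,\,1+m\nu\big)\le Y(-\theta\delta\nu,\,1)+\delta\nu(1+\theta)\Delta .$$
The first expression of $Y$ shows that $\Theta(x)W_n\le Y(x,n)\le\Theta(L+x)W_n$. In addition, $y\le\Theta(y)\le2^{sy}/(s\log2)$ for all $y$. Dividing by $(1-\theta)\delta\nu$, we find
$$W_{1+m\nu}\le\frac{1+\theta}{1-\theta}\,\Delta+\frac{2^{s(L-\theta\delta\nu)}}{(1-\theta)\,\delta\, s\log2}\,W_1 .$$

The first term equals $(1-\theta)^{-2}(\|f\|_2^2-\|f\star\chi\|_2^2)$. In the second, $L\le C\theta^{-2}H(\chi)$, and $\theta,\delta,m$ depend neither on $f$ nor on $\chi$. For $n>m$, the theorem follows by taking $\nu=\lfloor(n-1)/m\rfloor$, with $\gamma=s\theta\delta(\log2)/m$. For $1\le n\le m$, it follows from $W_n\le W_1$, once $C\ge e^{\gamma m}$. $\square$

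## Appendix A. Proof of Lemma IV.1

We prove a more precise inequality, which is needed in Appendix D. For each path $p$, consider the autocorrelation
$$\rho[p](h)=\int U[p]f(x+h)\,U[p]f(x)\,dx=\int\big|\widehat{U[p]f}(\omega)\big|^2\cos(2\pi\omega\cdot h)\,d\omega .$$
Let $\Gamma_\lambda=\operatorname{Re}\big(\psi_\lambda\star\overline{\psi_\lambda(-\cdot)}\big)$. This function is real, even and integrable, and
$$\hat\Gamma_\lambda(\omega)=\tfrac12\big(|\hat\psi_\lambda(\omega)|^2+|\hat\psi_\lambda(-\omega)|^2\big).$$
We set $\sigma[p,\lambda]=\rho[p,\lambda]-\rho[p]\star\Gamma_\lambda$. With $y=U[p]f\star\psi_\lambda$, Plancherel's formula gives
$$\sigma[p,\lambda](h)=\int\Big(|y(x+h)|\,|y(x)|-\operatorname{Re}\big(y(x+h)\overline{y(x)}\big)\Big)dx .$$
Consequently,
$$0\le\sigma[p,\lambda]\le2\|U[p,\lambda]f\|_2^2.\tag{8}$$

Let $\rho_n$ and $\sigma_n$ be the sums of $\rho[p]$ and $\sigma[p]$ over the paths of length $n$. These series converge uniformly, and
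$$\rho_{n+1}(h)=\int F_*(\omega)P_n(\omega)\cos(2\pi\omega\cdot h)\,d\omega+\sigma_{n+1}(h).$$
We integrate this identity against $\mu$, and subtract the result from $\int P_{n+1}=\int F_*P_n$. Since $F_*\le1$ and $1-\hat\mu\ge0$, we get
$$\int(1-\hat\mu)P_{n+1}\le\int(1-\hat\mu)P_n-\int\sigma_{n+1}\,\mu.\tag{9}$$
The last integral is nonnegative by (8). $\square$

## Appendix B. Proof of Lemma IV.2

We first construct an auxiliary kernel, which is also used in later appendices. By (1), (4) and the continuity of $\hat\phi_0$, there exists $\eta\in(0,1)$ such that
$$F_*\le1/2\quad\text{and}\quad G\le c_0/4\qquad\text{on }B(0,\eta).\tag{10}$$
Let $z$ be such that $\|z\|_2=1$ and $\hat z$ is smooth, even, nonnegative and supported in $B(0,\eta/2)$. Then $z$ is real. Let $w$ be the convolution of $z^2$ with the Poisson kernel, so that $\hat w(\omega)=(\hat z\star\hat z)(\omega)e^{-2\pi|\omega|}$. Then $w$ is a bounded even kernel, and
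$$0\le\hat w\le1_{B(0,\eta)},\qquad w(h)\ge C^{-1}(1+|h|)^{-d-1}.\tag{11}$$

The argument below adapts known proofs of Chang's lemma [10] by entropy and Riesz products [12], [13], [14].

Take $\ell$ of the integers $k$ to be counted, all congruent modulo $3$. In each corresponding octave, pick a frequency $\zeta_i$ with $|\hat\chi(\zeta_i)|>\theta$. After ordering, $|\zeta_1|\ge2$ and $|\zeta_{i+1}|\ge4|\zeta_i|$. Choose phases $\varphi_i$ such that $\int\chi(h)\cos(2\pi\zeta_i\cdot h+\varphi_i)dh=|\hat\chi(\zeta_i)|$, and let
$$\Pi(h)=\prod_{i=1}^\ell\Big(1+\frac\theta2\cos(2\pi\zeta_i\cdot h+\varphi_i)\Big).$$
Any nontrivial combination of the $\zeta_i$ with coefficients in $\{-1,0,1\}$ has norm at least $\frac23|\zeta_1|>1$. Expanding the product and using (11), we get $\int\Pi w=1$.

On $\{\chi>0\}$, the inequality $\log t\le t-1$, applied to $t=\Pi w/\chi$, gives
$$\chi\log\Pi\le\chi\log(\chi/w)+\Pi w-\chi .$$
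By (11), $\log(\chi/w)\le C\log(2+\chi+|h|)$. Hence $\int\chi\log\Pi\le CH(\chi)$.

On the other hand, $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, so
$$\int\chi\log\Pi\ge\ell\left(\frac{\theta^2}2-\frac{\theta^2}4\right)=\frac{\ell\theta^2}4 .$$
Thus $\ell\le4C\theta^{-2}H(\chi)$. We conclude by summing over the three residue classes. $\square$

## Appendix C. Proof of Lemma IV.3

This is the positivity argument of [1, Lemma 2.7], written for autocorrelations as in [8, Lemma 2.1]. When $n\ge1$, the functions of layer $n$ are nonnegative, so $\rho_n\ge0$. For any $\zeta\in\mathbb R^d$,
$$\int P_n(\omega)\hat w(\omega-\zeta)\,d\omega=\int\rho_n(h)w(h)\cos(2\pi\zeta\cdot h)\,dh\le\int\rho_nw=\int P_n\hat w .$$
By (10) and (11), the right-hand side is at most $2\int(1-F_*)P_n=2(W_n-W_{n+1})$. The lemma follows, because $\hat w\ge0$ and $B_0$ is covered by finitely many translates of the open neighborhood $\{\hat w>1/2\}$ of $0$. $\square$

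## Appendix D. Proof of Lemma IV.4

We follow the signal for $m$ layers, along the wavelets whose frequency is close to $2^k$. Without the moduli, the power spectrum would be multiplied by $G(2^{-k}\cdot)^m$, and energy in $O_k$ would tend to make the autocorrelation negative somewhere. The true autocorrelation is nonnegative. The terms $\sigma$ must make up the difference, and by (9) they decrease $T_k$.

For a function $u$, we write $u_{(k)}(h)=2^{kd}u(2^kh)$. Let $g(h)=e^{-\pi|h|^2}$.

*Step 1: restricted paths.* Let $J=\{(j,q):|j+k|\le j_0\}$, which is a subset of $\Lambda$ since $k\ge j_0$. We have $\sum_{\lambda\in J}\Gamma_\lambda=\Gamma_{(k)}$, where $\Gamma$ is the even integrable function whose Fourier transform is $G$.

For $i\ge1$, let $\rho'_i$ and $\sigma'_i$ be the sums of $\rho[p]$ and $\sigma[p]$ over $p\in\Lambda^n\times J^i$, and let $\rho'_0=\rho_n$. Then $\rho'_i=\rho'_{i-1}\star\Gamma_{(k)}+\sigma'_i$. Hence, for any $m\ge1$,
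$$0\le\rho'_m=\rho_n\star\Gamma_{(k)}^{\star m}+\sum_{i=1}^m\sigma'_i\star\Gamma_{(k)}^{\star(m-i)},\tag{12}$$
where the exponents denote convolution powers.

Let $I=\int G(2^{-k}\omega)P_n(\omega)d\omega$. The energy carried by the paths in $\Lambda^n\times J^i$ equals $I$ for $i=1$, and is nonincreasing in $i$ because $G\le1$. By (8),
$$0\le\sigma'_i\le\min(\sigma_{n+i},\,2I).\tag{13}$$

*Step 2: a test function.* The Fourier transform of $|h|^2g(h)$ is $(\frac d{2\pi}-|\omega|^2)g(\omega)$. By rescaling, we obtain a nonnegative even Schwartz function $u$ with
$$\hat u(\omega)=\left(1-|\omega|^2/\eta^2\right)e^{-d|\omega|^2/(2\eta^2)} .$$
We have $\hat u\le1$ everywhere and $\hat u\le0$ outside $B(0,\eta)$. Since $\eta<1$, there exists $b>0$ such that $\hat u\le-b$ on $\{1\le|\omega|\le2\}$. By (3) and (10),
$$G^m\hat u\le(c_0/4)^{m-1}G-b\,(c_0/2)^m\,1_{\{1\le|\omega|<2\}} .$$
We integrate (12) against $u_{(k)}$. The first term on the right becomes $\int P_n(\omega)(G^m\hat u)(2^{-k}\omega)d\omega$. Setting $u^i=|u\star\Gamma^{\star(m-i)}|$, we obtain
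$$b\,(c_0/2)^mP_n(O_k)\le(c_0/4)^{m-1}I+\sum_{i=1}^m\int\sigma'_i\,u^i_{(k)}.\tag{14}$$

*Step 3: choice of the constants.* For $t>0$, we have $u^i\le tg+(u^i-tg)_+$. Let
$$e_m(t)=\sum_{i=1}^m\|(u^i-tg)_+\|_1 .$$
Each $u^i$ is integrable and $g>0$, so $e_m(t)\to0$ when $t\to\infty$, by dominated convergence. From (13), and from (9) with $\mu=g_{(k)}$,
$$\sum_{i=1}^m\int\sigma'_i\,u^i_{(k)}\le t\sum_{i=1}^m\int\sigma_{n+i}\,g_{(k)}+2e_m(t)I\le t\big(T_k(n)-T_k(n+m)\big)+2e_m(t)I .$$
Inserting this into (14),
$$P_n(O_k)\le\frac{t}{b(c_0/2)^m}\big(T_k(n)-T_k(n+m)\big)+\left(\frac{2^{2-m}}{bc_0}+\frac{2e_m(t)}{b(c_0/2)^m}\right)I .$$
We choose first $m$, then $t$, so that both terms in the last parenthesis are at most $\tau/2$. These choices do not depend on $f$, $n$ or $k$. $\square$

## Appendix E. Proof of Lemma IV.5

The functions $v_l-v_{l+1}$ are nonnegative with sum $1$, and $a_l\le1$. Thus $\alpha\le1$, and $\beta\le2j_0+1$ by (4).

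Now let $\omega\in B_i$. As $a_l$ is nondecreasing in $l$, the terms with $l\le i$ contribute at most $a_i$ to $\alpha(\omega)$, and at most $(2j_0+1)a_i$ to $\beta(\omega)$.

For $l>i$, we use the convention $k_0=j_0-1$. We have $|\omega|<2^{k_i+1}$ and $k_l\ge k_i+l-i$, so $|2^{-k_l}\omega|\le2^{1-(l-i)}$. By (4) and because $s\le1$, both $v_l(\omega)$ and $G(2^{-k_l}\omega)$ are at most $C2^{-2s(l-i)}$. Since $a_l\le2^{s(l-i)}a_i$, these terms contribute at most $Ca_i\sum_{l>i}2^{-s(l-i)}$ to each sum. The geometric series converges, which proves the lemma. $\square$

## Appendix F. Proofs of Corollaries III.2 and III.3

### A. Proof of Corollary III.2

We may assume that $\|f\|_2=1$.

(a) Let $N=N(f,\varepsilon/2)$. One of the $N$ balls, with center $f_0$ say, contains $f(\cdot-h)$ for all $h$ in a closed set $E\subset[0,1]^d$ of measure at least $1/N$. Let $\chi=1_E/|E|$. Then $f\star\chi$ is the mean of $f(\cdot-h)$ over $E$. As the mean minimizes the average squared distance,
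$$\|f\|_2^2-\|f\star\chi\|_2^2=\int\|f(\cdot-h)-f\star\chi\|_2^2\,\chi(h)dh\le\int\|f(\cdot-h)-f_0\|_2^2\,\chi(h)dh\le\frac{\varepsilon^2}4 .$$
Moreover, $H(\chi)\le\log N+\log(3+\sqrt d)$. Theorem III.1, with $\kappa=1$, gives
$$W_n\le\varepsilon^2/2+CN^Ae^{-\gamma n},$$
and (a) follows.

(b) Let $C$ be the constant in (a), and $\varepsilon=2Me^{-n/(2CD)}$. We must show that $W_n\le\varepsilon^2$. This is trivial if $\varepsilon>1$. Otherwise, $2N(f,\varepsilon/2)/\varepsilon\le(2M/\varepsilon)^{2D}=e^{n/C}$, so (a) applies.

(c) By (a),
$$\sum_{n\ge0}W_n^{1/2}=\int_0^1\#\{n:W_n>\varepsilon^2\}\,d\varepsilon\le\int_0^1\left(1+C\log\frac{2N(f,\varepsilon/2)}\varepsilon\right)d\varepsilon .$$
A change of variables gives the result. $\square$

### B. Proof of Corollary III.3

We cut $[0,1]^d$ into at most $(CM/\varepsilon)^d$ cubes of diameter at most $\varepsilon/(4\pi M)$. We also cut $\mathbb R/\mathbb Z$ into at most $14R/\varepsilon$ arcs of length at most $\varepsilon/(4\pi R)$.

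Suppose that $h$ and $h'$ lie in the same cube and that, for each $i$, the numbers $\xi_i\cdot h$ and $\xi_i\cdot h'$ lie in the same arc modulo $1$. Then $|e^{2\pi i\omega\cdot(h-h')}-1|\le\varepsilon$ for every $\omega$ in the set that carries $\hat f$. Hence $\|f(\cdot-h)-f(\cdot-h')\|_2\le\varepsilon\|f\|_2$. This shows that
$$N(f,\varepsilon)\le(CM/\varepsilon)^d\,(14R/\varepsilon)^K,\tag{15}$$
and we conclude with Corollary III.2(a). $\square$

## Appendix G. Proofs of Propositions III.4 and III.5

We use the functions $z$ and $w$ from Appendix B.

### A. Proof of Proposition III.4

Let $M_0=1$. We choose $M_k\ge4M_{k-1}$ inductively, so that $\Omega(\omega)\ge M_{k-1}^2$ when $|\omega|\ge M_k-1$. The functions $f_k(x)=\sqrt2\,z(x)\cos(2\pi M_kx_1)$, $k\ge1$, have norm $1$ and disjoint spectra. Let
$$f=\sum_{k\ge1}f_k/M_{k-1}.$$
Then $f\in L^2$ and $\|f\|_2\ge1$. Each term contributes at least $1$ to $\int|\hat f|^2\Omega$, so this integral is infinite.

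Given $\varepsilon\in(0,1]$, let $k$ be such that $M_{k-1}\le1/\varepsilon<M_k$. The sum of the terms of index larger than $k$ has norm at most $2/M_k\le2\varepsilon\|f\|_2$. The sum of the other terms satisfies the hypothesis of Corollary III.3, with $K=R=1$, $\xi_1=(M_k,0,\dots,0)$ and $M=2/\varepsilon$. By (15), $N(f,3\varepsilon)\le C\varepsilon^{-2d-1}$. The exponential decay follows from Corollary III.2(b). $\square$

### B. Proof of Proposition III.5

Let $\Phi(t)=\sum_{|l|\le r}\big(1-\frac{|l|}{r+1}\big)e^{2\pi ilt}$ be the Fejér kernel, which is nonnegative, and let
$$f(x)=w(x)\prod_{i=1}^K\Phi(\xi_i\cdot x).$$
This function satisfies the hypothesis of Corollary III.3 with $M=1$ and $R=Kr\le r^2$. The bound on $N(f,1/4)$ follows from (15).

The points $\sum_im_i\xi_i$, for integers $|m_i|\le r$, are at mutual distance at least $|\xi_1|\big(1-\frac{2r}{5r-1}\big)\ge2$. The corresponding translates of $\hat w$ therefore have disjoint supports. This gives $\|f\|_1=\hat f(0)=1$, and
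$$\|f\|_2^2=\|w\|_2^2\left(\int_0^1\Phi^2\right)^K\ge\|w\|_2^2\left(\frac{2(r+1)}3\right)^K\ge\|w\|_2^2\,(r+1)^{K/3}.\tag{16}$$

For mean-zero wavelets with the assumed regularity and decay, the vector-valued Littlewood–Paley inequality [15, Proposition 6.1.4] provides $C_3$ such that, for any sequence of functions $(y_i)$,
$$\Big\|\Big(\sum_{i,\lambda}|y_i\star\psi_\lambda|^2\Big)^{1/2}\Big\|_{4/3}\le C_3\Big\|\Big(\sum_i|y_i|^2\Big)^{1/2}\Big\|_{4/3}.$$
By iteration, the function $\big(\sum_{|p|=l}|U[p]f|^2\big)^{1/2}$ has $L^{4/3}$ norm at most $C_3^l\|f\|_{4/3}$. The inequalities of Minkowski, Young and Hölder then give
$$\sum_{|p|=l}\|S_0[p]f\|_2^2\le\|\phi_0\|_{4/3}^2\,C_3^{2l}\,\|f\|_{4/3}^2\le\|\phi_0\|_{4/3}^2\,C_3^{2l}\,\|f\|_1\|f\|_2 .$$
We sum over $l<n$ and use (16). For some $C_4>1$ and all $n\ge0$,
$$\sum_{|p|<n}\|S_0[p]f\|_2^2\le\frac12\,C_4^n\,(r+1)^{-K/6}\,\|f\|_2^2 .$$

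Finally, the frame is tight, and $W_n(f)\to0$ by Corollary III.2(a). Hence $\sum_p\|S_0[p]f\|_2^2=\|f\|_2^2$, and the proposition holds with $c_1=1/(6\log C_4)$. $\square$
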